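# On the Identifiability of Cellular Causal Networks from Bulk Gene Expression with Unknown Cell Counts and Cell Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A bulk expression profile adds up the transcripts of cells whose number and types are not recorded. Luo, Sun and Zhang showed that additive noise equations keep their form under such a sum only if they are affine, and concluded that causal recovery from bulk data is confined to the linear regime. We show that nonlinearity is in fact what makes the aggregation invertible. For Gaussian additive noise models on any number of genes, with arbitrary locally Hölder mechanisms and an arbitrary unknown random number of cells, the bulk distribution determines both the single-cell distribution and the distribution of the cell count. Affine models are the only exception, and they lose just one scale factor. We then consider tissues made of an unknown number of cell types in random proportions, with bounded smooth mechanisms, a shared but unknown causal order, and noise that need not be Gaussian. For almost all noise variances, the bulk distribution identifies the number of types, the causal graph, mechanisms and noise laws of every type, and the joint law of the cell counts. Neither result uses reference profiles, marker genes or interventions.

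## 1 Introduction

Genes regulate one another inside single cells, but a bulk assay reports only totals over many cells. Chu et al. [1] observed that these totals generally violate the conditional independence (CI) relations of the cellular network. Luo, Sun and Zhang [2] added that the functional form is lost too: additive noise and post-nonlinear equations carry over to linear aggregates only when they are affine. Finding little evidence of linearity in real data, they concluded that causal relations are generally not recoverable from bulk expression.

These results concern whether the bulk variables obey the cellular model. Recoverability also raises a different question: can two different cellular models produce the same bulk distribution? If they cannot, the causal information is still in the data, and the failure lies with methods that treat a sample as one cell.

The question is easy when every sample contains a known number $m$ of light-tailed cells of one type, since dividing the bulk cumulants by $m$ gives those of a cell. In practice the number of cells is unknown and varies between samples, and the cells belong to several types with different networks. A competing explanation may then use another graph, another causal order, other types and other counts. We prove that in broad nonparametric classes no such competitor exists.

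**Contributions.** Theorem 4.2 determines exactly when two Gaussian additive noise models, each with its own random cell count, have the same bulk law. Apart from a rescaling of affine models, they must have the same single-cell law and the same count law. Theorem 4.6 treats heterogeneous tissue and identifies the complete causal model of each cell type from the bulk law alone. Section 5 shows what fails without its main hypotheses. The results concern identifiability and consistency, and we make no claim about sample sizes.

## 2 Related Work

**Causal discovery under aggregation.** Sufficient conditions for CI to survive summation appear in [1, 3]. Fan, Gong and Zhang [4] introduced functional and CI consistency for temporal aggregation, and [2] developed analogous notions for pooled cells. Liu and Chen [5] recover Markov equivalence classes from batched count tables, for finite alphabets and known batch sizes.

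**Recovering a summand from a sum.** Estimation from grouped data [6] assumes a known group size. Decompounding assumes that the count is Poisson [7] or has a known law [8]. Here the count law is arbitrary and unknown, and the causal structure identifies it.

**Cell-type deconvolution.** Reference-free methods identify mean profiles under conditions such as the existence of marker genes [9]. Su, Zhang and Zhao [10] estimate type-specific co-expression networks, taking the proportions as input. Fishman et al. [11] discuss recovering unit laws from sums, given an additively identifiable family or observed type labels.

**Additive noise models.** Identifiability from individual observations is due to Hoyer et al. [12] and Peters et al. [13], for three times differentiable mechanisms. Rolland et al. [14] find a causal order by repeatedly detecting a leaf. We also remove leaves one at a time, using a criterion that survives aggregation.

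**Ideas used in the proofs.** Ordering Gaussian mixture components by variance goes back to Teicher [15]. The use of extreme rays parallels separable matrix factorization [16]. Gassiat, Le Corff and Lehéricy [17] separate an unknown noise factor by means of entire characteristic functions, as we do in Lemma C.3. That lemma also uses the principle, from theorems of Beurling–Helson type [18], that a nonlinear phase spreads out a Fourier transform.

To our knowledge, no earlier work identifies a nonlinear causal model from sums with an unknown count law, or type-specific causal graphs from bulk data alone.

## 3 The Random-Sum Nature of Bulk Expression

Suppose there are $K$ cell types, and a cell of type $c$ has an expression vector in $\mathbb R^d$ with characteristic function $\varphi_c$. A sample contains $N_c$ cells of type $c$. The count vector $N=(N_1,\dots,N_K)$ is random and nonzero, with $\pi_n=\Pr(N=n)$. Cells are independent of one another and of $N$. The *bulk sum* and its characteristic function are

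$$
\bar V=\sum_{c=1}^K\sum_{i=1}^{N_c}V^{c,i},\qquad \Phi(t)=\sum_n\pi_n\prod_{c=1}^K\varphi_c(t)^{n_c}. \tag{1}
$$

The *bulk law* is the law of $\bar V$. The *bulk mean* is $\bar V/|N|$, where $|N|=\sum_cN_c$. The sum and mean studied in [2] correspond to $K=1$ and constant $N$.

Two features of a cell survive (1). First, discarding a gene commutes with aggregation. Second, if gene $j$ regulates no other gene and its noise has a Gaussian component, then

$$
|\varphi(t)|\le Ce^{-\gamma t_j^2/2}\qquad\text{for all }t\in\mathbb R^d, \tag{2}
$$

for some $C,\gamma>0$. If this holds for every type, it holds for $\Phi$. We call (2) *Gaussian decay in gene $j$ at rate $\gamma$*. The bound is uniform in the other frequencies, and we will see that it fails when $j$ acts nonlinearly on another gene.

## 4 Identifiability of Causal Relations

### 4.1 Problem formulation

A function is *locally Hölder* if on each compact set it is Hölder continuous with some positive exponent. No growth condition is imposed, so polynomials, exponentials, sigmoids and ReLU networks all qualify.

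**Definition 4.1 (Cell model).** A *cell model* is a system
$$V_k=f_k(V_{\mathrm{pa}(k)})+\varepsilon_k,\qquad k=1,\dots,d,$$
on a directed acyclic graph, with independent centered noises and locally Hölder mechanisms $f_k$. The graph contains $j\to k$ exactly when $f_k$ depends on $x_j$, and root mechanisms are constants. A *leaf* is a gene without children. The model is a *Gaussian additive noise model (ANM)* if $\varepsilon_k\sim\mathcal N(0,\sigma_k^2)$ with $\sigma_k>0$ for all $k$.

We compare two explanations of the same bulk law and mark the second with tildes. They need not share a causal order.

### 4.2 Identifiability with an unknown number of cells

**Theorem 4.2 (One cell type).** *Let $P$ and $\tilde P$ be the laws of two Gaussian ANMs on $d$ genes. Let $N$ and $\tilde N$ be arbitrary random variables with values in $\{1,2,\dots\}$. The two bulk laws are equal if and only if one of the following holds.*

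*(i) $P=\tilde P$ and $N\overset{d}{=}\tilde N$.*

*(ii) All mechanisms of both models are affine, and for some positive $r\ne1$,*
$$P=\mathcal N(\mu,\Sigma),\qquad \tilde P=\mathcal N(r\mu,r\Sigma),\qquad N\overset{d}{=}r\tilde N .$$

The proof starts from a leaf of the second model. Its Gaussian decay passes through the bulk law to the first model, where it forces that gene to be conditionally Gaussian given the others. Repeating this and comparing entropies puts both laws in one causal order. The first gene in this order then determines the count law up to a factor $r$. If $r>1$, the function $e^{i\lambda f_k}$ times a Gaussian density attains equality in the sharp Hausdorff–Young inequality, which forces $f_k$ to be affine. Appendix B gives the details.

Call an edge $j\to k$ *nonlinear* if $f_k$ is not affine in $x_j$ for some value of the other parents.

**Corollary 4.3.** *Among Gaussian ANMs with unknown random cell counts:*

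*(a) The bulk law determines every CI relation among the genes of a cell.*

*(b) If the graph has an edge and all its edges are nonlinear, the bulk law determines the graph, the mechanisms, the noise variances and the count law.*

*(c) If some mechanism is not affine and $\Pr(N>1)>0$, the bulk law is not the law of a Gaussian ANM in any causal order.*

Part (c) is a distributional counterpart of the inconsistency result in [2]. Parts (a) and (b) show that this inconsistency destroys no causal information.

### 4.3 Identifiability with unknown cell types

For several types we assume that regulation saturates, and we allow noise of unknown shape.

**Definition 4.4 (Saturating model).** A cell model is *saturating* if its mechanisms are bounded and $C^2$, and each $\varepsilon_k$ is the sum of an $\mathcal N(0,\sigma_k^2)$ variable, $\sigma_k>0$, and an independent bounded centered variable.

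The bounded part has an arbitrary law and may be zero. The noise can therefore be Gaussian, skewed or multimodal.

**Definition 4.5 (Tissue).** A *tissue* consists of $K$ saturating models on the same genes and a count vector $N$, such that:

1. each of the $K$ graphs has an edge, and their union is acyclic;
2. each type has positive probability of being the only type in a sample.

Write $\sigma_{cj}^2$ for the Gaussian variance of gene $j$ in type $c$. The tissue is *generic* if, for each $j$, the numbers $\sigma_{1j}^2,\dots,\sigma_{Kj}^2$ are linearly independent over $\mathbb Q$.

Genericity excludes a Lebesgue-null set of variances and always holds when $K=1$. Condition 2 is automatic under the usual sampling scheme. There, each sample has a total count and positive type proportions, drawn from any joint law, and its cells receive their types independently according to those proportions.

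**Theorem 4.6 (Several cell types).** *Let $\mathcal T$ be a generic tissue with $K$ types. Let $\tilde{\mathcal T}$ be a tissue that either is generic or has at most $K$ types. If their bulk laws are equal, then $\tilde K=K$, and after relabeling the types:*

- *each type has the same graph, mechanisms and noise laws in both tissues;*
- *the count vectors $N$ and $\tilde N$ have the same law.*

*The same conclusion holds if the bulk means have equal laws and both count vectors are bounded.*

No relation between $K$ and $d$ is needed, and different types may have the same mean expression.

To see the idea, consider a gene that is a leaf in every type. Each composition $n$ gives it a different total Gaussian variance. Because the mechanisms are bounded, the terms of (1) can be separated by this variance. The separation is stable enough to preserve Gaussian decay in other genes, which shows that the two tissues share a leaf. The cone generated by the total variances then singles out the one-type compositions, and nonlinearity determines how many cells each contains. Appendix C gives the details.

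For estimation, give the set of tissues with $K$ types the topology of locally uniform convergence of mechanisms and weak convergence of noise and count laws.

**Corollary 4.7 (Consistency).** *Suppose i.i.d. bulk sums come from a generic member of a compact set of tissues with $K$ types. Choose a member whose bulk law is closest to the empirical law in Prokhorov distance. Almost surely, this estimate converges to the true tissue up to relabeling.*

## 5 From Theorems to Counterexamples: The Role of the Conditions

Take independent Gaussian roots $X_0,X_1,X_2$ and Gaussian noise $\varepsilon$. For $a,b\in\{0,1\}$, define type $ab$ by
$$Y=\tanh X_0+a\tanh X_1+b\tanh X_2+\varepsilon .$$
The pair $(X_2,\,b\tanh X_2)$ is an independent additive contribution to the cell. Two cells can exchange these contributions without changing their sum.

**Condition 2 cannot be dropped.** Let every sample contain one cell of type $00$, with all noise variances $1$, and one of type $11$, with all noise variances $\sqrt2$. The exchange produces cells of types $01$ and $10$. Both explanations have generic variances and the same bulk law, but their graphs differ.

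**Genericity cannot be dropped.** Use all four types with unit variances, so that $\varphi_{00}\varphi_{11}=\varphi_{01}\varphi_{10}$. Moving probability from the composition $\{00,11\}$ to $\{01,10\}$ changes the count law and preserves the bulk law. The one-type compositions can keep positive probability throughout.

**Each type needs an edge.** A Gaussian cell without edges is a sum of two cells with half its mean and variance, so its count is not identifiable.

**Theorem 4.2 does not extend to arbitrary noise.** Let $X\sim\mathcal N(0,1)$ and $Y=X^2+\varepsilon$. For a sum of $m$ cells, the independence of the Gaussian sample mean and variance gives $\bar Y=\bar X^2/m+\chi^2_{m-1}+\bar\varepsilon$, with the last two terms independent of $\bar X$. Hence $m$ cells imitate one cell with non-Gaussian noise.

## 6 Conclusion

Aggregation changes the functional form and the CI relations of a nonlinear cellular model, but in the classes studied here the model can still be recovered. For Gaussian ANMs, the bulk law determines the cell law and the count law as soon as one mechanism is not affine. For generic tissues, it determines the causal network of every cell type. In these classes, the obstacles that remain are sample size and computation. Appendix D discusses the limitations.

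## Appendix A. Analytic Preliminaries

Write $\hat u(t)=\int e^{it\cdot x}u(x)\,dx$. The constant $C$ may change from line to line. We use four classical facts.

**(F1) Hadamard factorization.** If a quotient of two entire functions of order at most $\rho$ has no zeros or poles, it is the exponential of a polynomial of degree at most $\rho$.

**(F2) Three circles.** For $\rho>1$, let $E_\rho$ be the filled ellipse bounded by $\{(w+1/w)/2:|w|=\rho\}$. For entire $h$ and $L>1$,
$$\max_{E_\rho}|h|\le\Big(\max_{[-1,1]}|h|\Big)^{1-1/L}\Big(\max_{E_{\rho^L}}|h|\Big)^{1/L}.$$
This is Hadamard's three-circles theorem applied to $h((w+1/w)/2)$.

**(F3) Sharp Hausdorff–Young inequality [19, 20].** Let $2<q<\infty$, with conjugate exponent $q^*$. The maximizers of $\|\hat u\|_q/\|u\|_{q^*}$ on $\mathbb R^n$ are exactly the nonzero multiples of $\exp(-x^\top Ax+\beta\cdot x)$, with $A$ real positive definite and $\beta\in\mathbb C^n$.

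**(F4) Van der Corput's lemma.** If $\phi$ is real and $C^2$ on an interval $I$, with $|\phi''|\ge\mu>0$, then $|\int_Ie^{i\phi}|\le C\mu^{-1/2}$ for an absolute constant $C$.

**Lemma A.1.** *Let $u:\mathbb R^n\times\mathbb R\to\mathbb C$ be integrable and locally Hölder, with $|\hat u(s,\lambda)|\le Ce^{-\gamma\lambda^2/2}$ for some $\gamma>0$. Then $u$ has a continuous extension to $\mathbb R^n\times\mathbb C$ such that each $u(x,\cdot)$ is entire, of order bounded locally uniformly in $x$.*

*Moreover, fix a smooth probability density $\kappa$ supported in the unit ball, and set $u_\delta(x,z)=\int u(x-\delta y,z)\kappa(y)\,dy$. Then*
$$|u_\delta(x,z)|\le C\delta^{-n}e^{(\operatorname{Im}z)^2/(2\gamma)}\qquad(x\in\mathbb R^n,\ z\in\mathbb C,\ 0<\delta\le1). \tag{3}$$

*Proof.* First define $u_\delta$ for real $z$. It is continuous and integrable, and its Fourier transform $\hat\kappa(\delta s)\hat u(s,\lambda)$ is integrable. Fourier inversion extends $u_\delta$ to a continuous function that is entire in $z$ and satisfies (3).

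Let $x$ range over a compact set, and put $h_\ell=u_{2^{-\ell-1}}(x,\cdot)-u_{2^{-\ell}}(x,\cdot)$. Hölder continuity gives $|h_\ell|\le C2^{-\alpha\ell}$ on $[-1,1]$ for some $\alpha>0$. Choose $L$ with $\alpha(L-1)>n$. By (F2) and (3),
$$\max_{E_\rho}|h_\ell|\le C\,2^{-\ell(\alpha(L-1)-n)/L}\exp(C\rho^{2L}).$$
These bounds are summable in $\ell$. Hence $u_{2^{-\ell}}$ converges locally uniformly, and for $x$ in the compact set its limit is entire in $z$ of order at most $2L$. For real $z$ the limit is $u$. The integral formula for $u_\delta$ extends to complex $z$ by the identity theorem. ∎

**Lemma A.2.** *Let $h:\mathbb R\to\mathbb C$ be continuous. Suppose that for every integer $\ell\ge1$, the function $e^{h/\ell}$ extends to a quotient of entire functions, which for $\ell=1$ have order at most $\rho$. Then $h$ is a polynomial of degree at most $\rho$.*

*Proof.* The extensions satisfy $H_1=H_\ell^{\,\ell}$. The multiplicity of any zero or pole of $H_1$ is therefore divisible by every $\ell$, so there are none. By (F1), $H_1=e^R$ for a polynomial $R$ of degree at most $\rho$. The continuous function $h-R$ takes values in $2\pi i\mathbb Z$ and is thus constant. ∎

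## Appendix B. Proofs for One Cell Type

### B.1 Removing a gene with Gaussian decay

Marginals of Gaussian ANMs need not be Gaussian ANMs, so we work in a larger class. Call a law *sequentially Gaussian* if, in some ordering of the genes,
$$V_k\mid V_{<k}=x_{<k}\ \sim\ \mathcal N\big(\mu_k(x_{<k}),v_k(x_{<k})\big)\quad\text{for all }k,$$
with $\mu_k$ and $v_k>0$ locally Hölder.

**Lemma B.1.** *Suppose a sequentially Gaussian law has Gaussian decay in gene $j$ at rate $\gamma$. Then:*

*(a) for $k>j$, $v_k$ does not depend on $x_j$, and $\mu_k$ is affine in $x_j$;*

*(b) given all other genes, $V_j$ is Gaussian with locally Hölder mean and variance, and this variance is at least $\gamma$;*

*(c) the law of the other genes is sequentially Gaussian.*

*Proof.* Write $z=x_j$, and let $x$ collect the other coordinates. Put $a_k=1/v_k$ and $b_k=\mu_k/v_k$.

*Polynomial dependence.* For $k>j$, let $p_k^y$ be the density of the first $k$ genes, evaluated at $x_k=y$. This marginal inherits the decay, so Lemma A.1 applies to it. For every real $y$,
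$$\frac{p_k^y}{p_k^{-y}}=e^{2yb_k},\qquad \frac{p_k^y\,p_k^{-y}}{(p_k^0)^2}=e^{-y^2a_k}.$$
By Lemma A.2, $a_k$ and $b_k$ are polynomials in $z$, with degrees locally bounded in $x$. Lagrange interpolation shows that their coefficients are locally Hölder in $x$. For $k\le j$ they do not depend on $z$.

By the identity theorem, wherever no $a_k$ vanishes, the extension of the full density satisfies
$$p(x,z)^2=(2\pi)^{-d}\Big(\prod_ka_k\Big)e^{-R(x,z)},\qquad R=\sum_k\frac{(a_kx_k-b_k)^2}{a_k}. \tag{4}$$

*A pointwise growth bound.* Fix $x^\circ$. Each $a_k(x^\circ,\cdot)$ is a nonzero polynomial, so it is bounded away from zero for large $|z|$. Put $\delta=|z|^{-L}$. If $L$ is large enough, Hölder continuity of the coefficients gives
$$a_k(x,z)/a_k(x^\circ,z)\to1,\qquad R(x,z)-R(x^\circ,z)\to0$$
as $|z|\to\infty$, uniformly for $|x-x^\circ|\le\delta$.

By (4), the square of $p(x,z)/p(x^\circ,z)$ tends uniformly to $1$ on this ball. The ratio is continuous in $x$ and equals $1$ at the center, so it also tends uniformly to $1$. Hence $p_\delta(x^\circ,z)=(1+o(1))\,p(x^\circ,z)$. Now (3) and (4) give
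$$-\operatorname{Re}R(x^\circ,z)\le(\operatorname{Im}z)^2/\gamma+O(\log|z|). \tag{5}$$

The rational function $R(x^\circ,z)$ is asymptotic to $\beta z^q$ for some $\beta\ne0$ and integer $q$. On the real line it is at least $a_j(z-\mu_j)^2$, so $q\ge2$. If $q\ge3$, then (5) fails along a ray on which $\beta z^q$ is negative. So $q=2$, and (5) on the imaginary axis gives $0<\beta\le1/\gamma$.

*Parts (a) and (b).* Fix $k>j$. All terms of $R$ are nonnegative for real $z$, so
$$\limsup_{z\to+\infty}\frac{\sqrt{a_k}\,|x_k-\mu_k|}{z}\le\gamma^{-1/2}$$
for every value of $x_k$. Neither $a_k$ nor $\mu_k$ depends on $x_k$. Comparing $x_k=0$ with $x_k=y$ gives $\limsup\sqrt{a_k}/z\le2\gamma^{-1/2}/|y|$ for every $y\ne0$.

Thus $a_k=o(z^2)$, and a positive polynomial with this property is constant. Then $\mu_k=b_k/a_k$ is a polynomial of size $O(z)$, so it is affine. This proves (a). It follows that $R$ is quadratic in $z$, with locally Hölder coefficients. The conditional variance of $V_j$ is $1/\beta\ge\gamma$, which proves (b).

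*Part (c).* The conditionals for $k<j$ are unchanged. For $k>j$, condition on the predecessors of $k$ other than $j$. By (a), $V_j$ is then Gaussian, with some locally Hölder mean $\nu$ and variance $\tau$. Write $\mu_k=g_0+g_1z$. Under the same conditioning, $V_k$ is Gaussian with mean $g_0+g_1\nu$ and variance $v_k+g_1^2\tau$, and both are locally Hölder. ∎

### B.2 Proof of Theorem 4.2

Case (i) clearly gives equal bulk laws. So does case (ii), by conditioning on the counts. For the converse, let $\Gamma$ and $\tilde\Gamma$ be the probability generating functions of the counts, and assume
$$\Gamma(\varphi)=\tilde\Gamma(\tilde\varphi). \tag{6}$$
Let $m$ and $\tilde m$ be the smallest values taken by $N$ and $\tilde N$ with positive probability, and set $r=m/\tilde m$.

**Step 1: transferring decay.** As $w\to0$, $\Gamma(w)=w^m(\pi_m+O(w))$, and similarly for $\tilde\Gamma$. By the Riemann–Lebesgue lemma and (6), $|\varphi(t)|\le C|\tilde\varphi(t)|^{1/r}$ for large $|t|$. So Gaussian decay of $\tilde\varphi$ at rate $\gamma$ implies Gaussian decay of $\varphi$ in the same gene at rate $\gamma/r$. The same argument applies to every marginal.

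**Step 2: a common causal order.** Number the genes in a causal order of the second model. Under $\tilde P$, the first $k$ genes have Gaussian decay in gene $k$ at rate $\tilde\sigma_k^2$. Apply Step 1 and Lemma B.1 for $k=d,d-1,\dots,1$. This shows that $P$ is sequentially Gaussian in this order, with conditional variances $v_k\ge\tilde\sigma_k^2/r$.

Computing the entropy of $P$ from its two factorizations gives
$$\sum_k\log\sigma_k^2=\sum_k\mathbb E\log v_k(V_{<k})\ \ge\ \sum_k\log\tilde\sigma_k^2-d\log r .$$
The expectations may be separated because all terms are bounded below. Exchanging the two models gives the reverse inequality between the outer expressions. Hence $v_k=\tilde\sigma_k^2/r$ almost surely, and everywhere by continuity.

So both laws are Gaussian ANMs in the order $1,\dots,d$, with constant noise variances $v_k$ and $rv_k$. For the rest of this proof, $f_k$ denotes the mechanism of $P$ in this order.

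**Step 3: the counts are proportional.** The first gene has laws $\mathcal N(\nu,v_1)$ and $\mathcal N(\tilde\nu,rv_1)$. Put $t=se_1$ in (6), multiply by $e^{mv_1s^2/2}$, and let $s\to\infty$. We obtain
$$\pi_me^{im\nu s}-\tilde\pi_{\tilde m}e^{i\tilde m\tilde\nu s}\to0,$$
so $\tilde\nu=r\nu$. With $\zeta=v_1s^2/2-i\nu s$, equation (6) now reads $\mathbb Ee^{-N\zeta}=\mathbb Ee^{-r\tilde N\zeta}$. This extends analytically to $\operatorname{Re}\zeta>0$, so $N\overset d=r\tilde N$.

Write $r=a/b$ in lowest terms. Then $N\overset d=aM$ and $\tilde N\overset d=bM$ for a positive integer variable $M$, and (6) becomes $\Gamma_M(\varphi^a)=\Gamma_M(\tilde\varphi^b)$. On the first axis, $\varphi^a=\tilde\varphi^b=e^{-a\zeta}$. The derivative of $\Gamma_M$ has at most countably many zeros in the open unit disc. So for some $s_0>0$, the function $\Gamma_M$ is injective near $\varphi(s_0e_1)^a$. Therefore
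$$\varphi^a=\tilde\varphi^b\quad\text{on an open box } I_1\times\dots\times I_d\text{ containing }s_0e_1. \tag{7}$$

**Step 4: the case $r=1$.** The characteristic functions need not be analytic, so we extend (7) one coordinate at a time. Define
$$D_k(x_{\le k};t_{>k})=\int(p-\tilde p)(x)\,e^{it_{>k}\cdot x_{>k}}\,dx_{>k}.$$
This function is continuous, because later genes depend continuously on $x_{\le k}$ and the noises. It is bounded by the sum of the two marginal densities, so for fixed $x_{<k}$ it has Gaussian tails in $x_k$. Its Fourier transform in $x_k$ is $D_{k-1}$, which is therefore entire in $t_k$.

Suppose $D_{k-1}=0$ for all $x_{<k}$ and all $t_{\ge k}\in I_k\times\dots\times I_d$. Then it vanishes for every real $t_k$. Hence $D_k=0$ for all $x_{\le k}$ and all $t_{>k}\in I_{k+1}\times\dots\times I_d$. By (7), this induction starts with $D_0=\varphi-\tilde\varphi$. It ends with $D_d=p-\tilde p=0$, which gives case (i).

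**Step 5: the case $r\ne1$.** By symmetry, assume $r>1$. We show by induction that the first $k$ genes are jointly Gaussian under both laws. This holds for $k=1$. Suppose the first $k-1$ genes have Gaussian densities $g$ and $\tilde g$, and set
$$F(s,\lambda)=\int g(x)\,e^{is\cdot x+i\lambda f_k(x)}\,dx,\qquad s\in\mathbb R^{k-1}.$$
Define $\tilde F$ likewise. Both are entire in $s$. The characteristic functions of the first $k$ genes are $e^{-v_k\lambda^2/2}F$ and $e^{-rv_k\lambda^2/2}\tilde F$. So (7) and analytic continuation in $s$ give
$$|\tilde F(s,\lambda)|=|F(s,\lambda)|^r\qquad(s\in\mathbb R^{k-1},\ \lambda\in I_k).$$
By Plancherel's theorem,
$$\int|F(s,\lambda)|^{2r}ds=\int|\tilde F(s,\lambda)|^2ds=(2\pi)^{k-1}\int\tilde g^2 .$$

The right side does not depend on $\lambda$, and $0\in I_k$. Thus $ge^{i\lambda f_k}$ and $g$ have the same ratio in (F3) with $q=2r$. Since $g$ is a maximizer, so is $ge^{i\lambda f_k}$.

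Fix $\lambda\ne0$ in $I_k$. By (F3), the unimodular function $e^{i\lambda f_k(x)}$ is a constant multiple of $e^{i\theta\cdot x}$ for some real vector $\theta$. By continuity, $f_k$ is affine. Moreover $|\tilde F(-\theta,\lambda)|=|F(-\theta,\lambda)|^r=1$. So $e^{i(\lambda\tilde f_k(x)-\theta\cdot x)}$ is constant, and $\tilde f_k$ is affine too. This completes the induction.

Both laws are therefore Gaussian, and (7) shows that their means and covariances differ by the factor $r$. The original mechanisms are conditional means of Gaussian vectors, so they are affine. This gives case (ii). ∎

### B.3 Proof of Corollary 4.3

Gaussian laws with proportional covariances have the same CI relations, which gives (a). Part (c) is Theorem 4.2 with $\tilde N=1$.

In (b), case (ii) is excluded, so $P=\tilde P$ and the count laws agree. If $j$ is a leaf of the second model, then $P$ has Gaussian decay in $j$. By Lemma B.1(a), every mechanism of the first model is affine in $x_j$. All its edges are nonlinear, so $j$ is a leaf there too. Deleting $j$ and repeating gives an order that is causal for both original models. In this order, the mechanisms and noise variances are the conditional means and variances of $P$. ∎

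## Appendix C. Proofs for Several Cell Types

### C.1 Separating compositions

**Lemma C.1.** *Let $0<v_1<v_2<\cdots$ be a finite or infinite sequence, and let $M_i\ge0$. There are constants $C_i,\theta_i>0$, depending only on these sequences, with the following property. Suppose entire functions $A_i$ satisfy $|A_i(\lambda)|\le\omega_ie^{M_i|\operatorname{Im}\lambda|}$ with $\sum_i\omega_i\le2$, and*
$$\Big|\sum_ie^{-v_i\lambda^2/2}A_i(\lambda)\Big|\le\eta\qquad(\lambda\in\mathbb R).$$
*Then $|e^{-v_i\lambda^2/2}A_i(\lambda)|\le C_i\eta^{\theta_i}$ for all $i$ and all real $\lambda$. In particular, if $\eta=0$, every $A_i$ vanishes.*

*Proof.* The claim is trivial for $\eta\ge1$, and the case $\eta=0$ follows by letting $\eta\downarrow0$. It suffices to treat $i=1$, since we can then subtract that term and repeat. If there is only one term, there is nothing to prove.

Define $R>0$ by $\eta=e^{-3v_1R^2}$, and let $\delta=\min\{v_1,(v_2-v_1)/2\}$. On $[R,2R]$,
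$$|A_1|\le\eta e^{2v_1R^2}+2e^{-(v_2-v_1)R^2/2}\le3e^{-\delta R^2}.$$
Apply (F2) to $h(z)=A_1(R(3+z)/2)$ with $\rho=10$ and $L=2$. The ellipse $E_{10}$ contains $[-5,-1]$, and $|\operatorname{Im}z|\le50$ on $E_{100}$. Hence
$$\max_{[-R,R]}|A_1|\le\big(6e^{-\delta R^2+25M_1R}\big)^{1/2}\le Ce^{-\delta R^2/4}.$$
For real $|\lambda|>R$, we have $|e^{-v_1\lambda^2/2}A_1(\lambda)|\le2e^{-v_1R^2/2}$. The claim follows with $\theta_1=\delta/(12v_1)$. ∎

### C.2 Convolution powers of saturating models

**Lemma C.2.** *If a saturating model has Gaussian decay in gene $j$, then $j$ is a leaf.*

*Proof.* Fix a causal order and a gene $k$ after $j$. The density $p$ of $V_{<k}$ is positive and locally Hölder. The characteristic function of $\varepsilon_k$ is nonzero on some interval $[0,\tau_0]$. For $\tau$ in this interval,
$$\widehat{pe^{i\tau f_k}}(s)=\varphi(s,\tau,0)\big/\mathbb Ee^{i\tau\varepsilon_k},$$
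which has Gaussian decay in $s_j$. By Lemma A.1, both $pe^{i\tau f_k}$ and $p$ are entire of finite order in $x_j$. By Lemma A.2 with $h=i\tau_0f_k$, the mechanism $f_k$ is a polynomial in $x_j$. It is bounded, so it does not depend on $x_j$. ∎

**Lemma C.3.** *Suppose two saturating models, each with an edge, satisfy $\varphi^m=\tilde\varphi^{\tilde m}$ for positive integers $m,\tilde m$. Then $m=\tilde m$, and the models have the same graph, mechanisms and noise laws.*

*Proof.* A leaf of the second model gives Gaussian decay of $\tilde\varphi$, and hence of $\varphi$. By Lemma C.2, it is a leaf of the first model. Deleting it and repeating yields a common causal order. Each expression vector differs from a Gaussian vector by a bounded amount, so all characteristic functions below are entire.

Suppose $r=m/\tilde m>1$, and choose $k$ with $\tilde f_k$ nonconstant. Let $p$ be the density of $V_{<k}$ and $\chi$ the characteristic function of $\varepsilon_k$. Put $F(s,\lambda)=\int p\,e^{is\cdot x+i\lambda f_k}dx$, and define $\tilde p,\tilde\chi,\tilde F$ likewise. The marginal on the first $k$ genes gives
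$$H(\lambda):=\frac{\chi(\lambda)^m}{\tilde\chi(\lambda)^{\tilde m}}=\frac{\tilde F(s,\lambda)^{\tilde m}}{F(s,\lambda)^m}.$$

*Removing the noise.* For each complex $\lambda$, the functions $F(\cdot,\lambda)$ and $\tilde F(\cdot,\lambda)$ are analytic, and are Fourier transforms of nonzero integrable functions. They are therefore both nonzero at some $s$, so $H$ has no zeros or poles. Since the mechanisms are bounded, $F(0,\cdot)$ and $\tilde F(0,\cdot)$ have order at most one. By (F1) and $H(0)=1$, we get $H(\lambda)=e^{\beta\lambda}$. On the real line $|H|$ is even, so $|H|=1$ there. Thus $|\tilde F|=|F|^r$ for real arguments.

*Comparing the counts.* Let $q=\max\{2/r,3/2\}<2$, with conjugate exponent $q^*>2$. Since $|\tilde F|\le1$ and $p$ is bounded,
$$\int|\tilde F(s,\lambda)|^qds\le\int|F(s,\lambda)|^2ds=(2\pi)^{k-1}\int p^2<\infty \tag{8}$$
for all real $\lambda$.

The function $\tilde f_k$ is bounded, nonconstant and $C^2$. So its second derivative in some direction is bounded away from zero on a small cube $U$ with an edge in that direction. Put
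$$T(s,\lambda)=\int_Ue^{is\cdot x+i\lambda\tilde f_k(x)}dx.$$
By (F4), $\sup_s|T(s,\lambda)|\to0$ as $\lambda\to\infty$. By Plancherel's theorem, $\|T(\cdot,\lambda)\|_2$ is constant. Hence $\|T(\cdot,\lambda)\|_{q^*}\to0$. Parseval's identity, Hölder's inequality and (8) now give
$$0<(2\pi)^{k-1}\int_U\tilde p=\int\tilde F\,\overline T\,ds\le\|\tilde F(\cdot,\lambda)\|_q\,\|T(\cdot,\lambda)\|_{q^*}\to0,$$
a contradiction.

By symmetry, $m=\tilde m$. Then $\varphi=\tilde\varphi$ near the origin, and hence everywhere. In the common order, the mechanisms are conditional means and the noises are the residuals, so the models coincide. ∎

### C.3 Proof of Theorem 4.6

Let $w(n)=1$ for sums and $w(n)=1/|n|$ for means. Throughout, $n$ ranges over compositions of positive probability. The observed characteristic function is
$$\Phi=\sum_n\pi_n\Phi_n,\qquad\Phi_n(t)=\prod_c\varphi_c(w(n)t)^{n_c}.$$

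The union of the graphs is acyclic, so some gene is a leaf in every type. For any such gene $k$, the Gaussian part of its noise is independent of everything else. Therefore
$$\Phi_n(t)=e^{-v_k(n)t_k^2/2}A_n(t),\qquad v_k(n)=w(n)^2\sum_cn_c\sigma_{ck}^2, \tag{9}$$
where $A_n$ is the characteristic function of a vector whose $k$th coordinate is bounded by some $M_n$. For fixed real values of the other frequencies, $A_n$ is entire in $t_k$, with $|A_n|\le e^{M_n|\operatorname{Im}t_k|}$.

Call $v_k(n)$ the *level* of $n$. Only finitely many compositions have level below any given bound. If the $\sigma_{ck}^2$ are independent over $\mathbb Q$, the level determines the rational vector $w(n)^2n$, and hence $n$. The same remarks apply to $\tilde{\mathcal T}$.

**Step 1: a shared leaf.** Let $k$ be a leaf in every type of $\mathcal T$, and $j$ a leaf in every type of $\tilde{\mathcal T}$. We claim that $j$ is also a leaf in every type of $\mathcal T$. We may assume $j\ne k$.

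By (9) for $\tilde{\mathcal T}$, we have $|\Phi(t)|\le e^{-\gamma t_j^2/2}$ for some $\gamma>0$. Fix all frequencies except $t_k$, and apply Lemma C.1 to the functions $\pi_nA_n$, with $\eta=e^{-\gamma t_j^2/2}$. The levels are distinct, and the constants do not depend on the fixed frequencies. So every $\Phi_n$ has Gaussian decay in gene $j$. Taking a composition that contains only type $c$ shows that $\varphi_c$ has Gaussian decay in $j$. Lemma C.2 proves the claim.

**Step 2: matching compositions.** Expand both tissues as in (9) at gene $j$, subtract, and group the terms by level. Lemma C.1 with $\eta=0$ gives, for every $v$,
$$\sum_{n:\,v_j(n)=v}\pi_n\Phi_n=\sum_{\tilde n:\,\tilde v_j(\tilde n)=v}\tilde\pi_{\tilde n}\tilde\Phi_{\tilde n}. \tag{10}$$
Setting $t=0$ shows that the two tissues have the same set of levels.

Each type can occur alone. So the rational span of this set equals the span of the $\sigma_{cj}^2$, and also the span of the $\tilde\sigma_{cj}^2$. Its dimension is $K$. Under either hypothesis on $\tilde{\mathcal T}$, it follows that $\tilde K=K$ and that the $\tilde\sigma_{cj}^2$ are independent over $\mathbb Q$.

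At each level, both sides of (10) therefore have exactly one term. We obtain a level-preserving bijection $n\mapsto\tilde n$ with
$$\pi_n=\tilde\pi_{\tilde n},\qquad\Phi_n=\tilde\Phi_{\tilde n}. \tag{11}$$

**Step 3: matching types.** The nonnegative rational combinations of the levels form a cone. Since each type can occur alone, this cone is generated by the basis $(\sigma_{cj}^2)_c$, and also by the basis $(\tilde\sigma_{cj}^2)_c$. Its extreme rays are the rays through the elements of either basis. After relabeling, $\tilde\sigma_{cj}^2$ is thus a positive rational multiple of $\sigma_{cj}^2$ for every $c$.

Consequently, the bijection sends a one-type composition $me_c$ to a composition $\tilde me_c$. By (11),
$$\varphi_c\big(w(me_c)\,t\big)^m=\tilde\varphi_c\big(w(\tilde me_c)\,t\big)^{\tilde m}.$$
A rescaled saturating model is saturating, so Lemma C.3 gives $m=\tilde m$. The two scale factors are then equal, and the same lemma shows that the two models of type $c$ coincide.

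In particular $\sigma_{cj}^2=\tilde\sigma_{cj}^2$, because $me_c$ has the same level in both tissues. The two level functions therefore agree, and the bijection is the identity. By (11), the count laws agree. ∎

### C.4 Proof of Corollary 4.7

The bulk law depends continuously on the tissue. To see this, take a convergent sequence of tissues. Every subsequence has a further subsequence with a fixed causal order. Along it, couple the noises and counts so that they converge almost surely. The cells then converge gene by gene, and so do the bulk sums.

A minimizer therefore exists. Its bulk law is no farther from the empirical law than the true bulk law is, so it converges almost surely to the true bulk law. By continuity, every limit point of the estimates has that bulk law. By Theorem 4.6, every limit point is a relabeling of the true tissue, and compactness gives convergence. ∎

## Appendix D. Limitations and Discussion

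### D.1 Discussion

Our results are compatible with the theorems of [1, 2, 4], and with their warning against applying cell-level algorithms directly to bulk variables. They show that the warning does not amount to an impossibility result. A method that fits the random sum (1) has a unique target, even when the counts and types are unobserved.

### D.2 Limitations

We prove no convergence rates. With many cells per sample, the central limit theorem weakens the non-Gaussian signal on which identification rests. The proof of Theorem 4.6 also uses one-type samples, which can be exponentially rare in the number of cells. The results should therefore be most relevant to small pools, and they do not show that existing bulk cohorts are large enough.

The model assumes independent cells, real-valued expression and additive noise. Mechanisms may differ between types but not between samples, and the types must share some causal order. Unknown sample-specific size factors, measurement error, post-nonlinear mechanisms and nonlinear aggregation are not covered.
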